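# On the extremal points of the ball of the periodic Benamou–Brenier energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit ball of the coercive Benamou–Brenier energy when the continuity equation is posed on a circle of times. In one space dimension its nonzero extremal points are closed curves. In higher dimension the extremal points are dense in the ball, and the generic one has no atoms. We show that such diffuse points are selected by finite-dimensional data. With three or more sampling times and the Fourier modes of order at most two, the solution of the regularized inverse problem is unique and diffuse for a set of data of positive Lebesgue measure. This persists under $C^2$ perturbations of the measurements, and the thresholds on the dimension, the number of times and the frequency are sharp. Finally, the ergodic transformations by which a solution with smooth measurements, supported away from the boundary, can rearrange its mass in one period are exactly those of finite entropy.

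## 1. Introduction

The dynamic formulation of optimal transport due to Benamou and Brenier [6] assigns to a density $\rho$ with momentum $m$ the convex kinetic energy
$$B(\rho,m)=\frac12\int\Big|\frac{dm}{d\rho}\Big|^2d\rho .$$
Bredies and Fanzon [14] regularized dynamic inverse problems, such as undersampled MRI, by the functional
$$J(\rho,m)=\beta B(\rho,m)+\alpha\|\rho\|\qquad\text{subject to}\quad\partial_t\rho+\operatorname{div}m=0. \tag{1}$$
On the time interval $(0,1)$, Bredies, Carioni, Fanzon and Romero [12] proved that each nonzero extremal point of $\{J\le1\}$ is a single moving particle. Using the representer theorems of [9, 10], they deduced that a problem with $n$ scalar measurements has a solution made of at most $n$ particles. The algorithms in [13, 17] rest on this structure, and analogous descriptions hold for other transport energies [11, 15].

In all these works time runs through an interval. A heartbeat or a breathing cycle is more naturally modelled on a circle. Periodicity is the linear condition $\rho_0=\rho_1$. It asks the distribution to return to its initial state, but it allows the particles to exchange places. Since the condition has infinite codimension, its effect cannot be read off from [12].

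We ask what the extremal points become under this condition, and whether finitely many measurements still produce finitely many particles. Let $C$ be the unit ball of (1) on $(\mathbb R/\mathbb Z)\times\overline\Omega$, with $\Omega\subset\mathbb R^d$ convex. A *braid* consists of finitely many particles of equal mass which never meet and are permuted cyclically in one period. A nonzero pair $(\rho,m)$ is *diffuse* if no $\rho_t$ has an atom. Our first result is the following (see Theorem 3).

**Theorem.** *Normalized braids are extremal points of $C$, and every other nonzero extremal point is diffuse. If $d=1$, only braids with one strand occur. If $d\ge2$, normalized braids are weakly\* dense in $C$, and the diffuse extremal points form a dense $G_\delta$ subset of $C$.*

The role of the dimension is familiar from divergence-free measures. These decompose into closed curves in the plane [7], but require Smirnov's solenoids in higher dimension [28, 26]. The density statement is in the spirit of Sigmund's theorem on invariant measures [27].

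The existence of diffuse extremal points does not decide the question of sparsity. A given measurement operator might never select them, or select them only for exceptional data. Our main result shows that this is not the case for the standard operator of MRI (see Theorem 7 and Corollary 8).

**Theorem.** *Let $\Omega=(-\pi,\pi)^d$. Measure the Fourier coefficients of $\rho_t$ with $|k|_1\le M$ at $N$ times, and use the periodic energy (1) with a quadratic fidelity term.*

*If $d=1$, or $N\le2$, or $M\le1$, every datum has a solution made of finitely many particles.*

*In all other cases, the solution is unique and diffuse for a set of data of positive Lebesgue measure. This remains true after a small $C^2$ perturbation of the kernels and after adding further $C^2$ measurements.*

The solutions that we find rearrange their mass like an irrational rotation. Theorem 9 determines what is possible for general smooth kernels. Three snapshots in the plane, with one scalar measurement each, produce every invertible ergodic transformation of finite entropy. Infinite entropy is impossible for solutions supported away from the boundary.

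The proofs use several known ideas. A triangle of Wasserstein geodesics can permute particles, and Abdelgalil and Georgiou have studied this holonomy [1, 2]. By duality our solutions are action-minimizing measures in the sense of Mather and Mañé [24, 23], and Lemmas 11 and 12 are versions of standard facts of that theory. We use deep potential wells, as in the anti-integrable limit of Aubry and Abramovici [4], to obtain Sturmian ground states. Such states are known for repulsive lattice gases [18, 5] and in ergodic optimization [8]. Theorem 9 is related to Jenkinson's theorem [19] that every ergodic measure of a given system uniquely maximizes some continuous function.

Two points are specific to the present problem. First, no dynamics is given, the domain has no topology and the velocity is not measured. The frustration that prevents periodicity must therefore come from the snapshots alone. Second, periodic ground states are expected to be generic when one varies the potential; see [16] for expanding maps. Here one varies the datum, and we prove that the rotation number is a nonconstant locally Lipschitz function of it. Such a function cannot be rational almost everywhere.

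## 2. Mathematical setting and preliminaries

Let $\Omega\subset\mathbb R^d$ be open, bounded and convex, and fix $\alpha,\beta>0$. Set
$$\mathbb T:=\mathbb R/\mathbb Z,\qquad X:=\mathbb T\times\overline\Omega,\qquad\mathcal M:=\mathcal M(X)\times\mathcal M(X;\mathbb R^d).$$
We give $\mathcal M$ the weak\* topology. A pair $\mu=(\rho,m)\in\mathcal M$ solves the periodic continuity equation if
$$\int_X\partial_t\varphi\,d\rho+\int_X\nabla\varphi\cdot dm=0\qquad\text{for all }\varphi\in C^1(X). \tag{2}$$
We put $B(\mu):=\frac12\int_X|v|^2d\rho$ if $\rho\ge0$ and $m=v\rho$, and $B(\mu):=+\infty$ otherwise. We define $J(\mu):=\beta B(\mu)+\alpha\|\rho\|$ if (2) holds, and $J(\mu):=+\infty$ otherwise. Finally,
$$C:=\{\mu\in\mathcal M: J(\mu)\le1\}.$$

**Lemma 1 (Properties of $J$).** *The functionals $B$ and $J$ are convex, positively one-homogeneous and lower semicontinuous, and $C$ is compact and metrizable. If $J(\mu)<+\infty$, then $\rho=dt\otimes\rho_t$ for a narrowly continuous curve $t\in\mathbb T\mapsto\rho_t\in\mathcal M^+(\overline\Omega)$ of constant mass. The map $(\mu,t)\mapsto\rho_t$ is continuous on $\{J\le c\}\times\mathbb T$ for every $c$.*

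These facts are standard; see [12, Lemmas 2–4] and [3, Section 8.1], whose proofs also apply on the circle. The joint continuity follows from the estimate
$$\Big|\int\varphi\,d(\rho_t-\rho_s)\Big|\le\|\nabla\varphi\|_\infty\big(2B(\mu)\|\rho\|\,|t-s|\big)^{1/2},\qquad\varphi\in C^1(\overline\Omega).$$

For an integer $n\ge1$ and $\gamma\in \mathrm{AC}^2([0,n];\overline\Omega)$, define $[\gamma]\in\mathcal M$ and $\ell(\gamma)$ by
$$\langle[\gamma],(f,g)\rangle:=\int_0^n f(t,\gamma(t))+g(t,\gamma(t))\cdot\dot\gamma(t)\,dt,\qquad\ell(\gamma):=\alpha n+\frac\beta2\int_0^n|\dot\gamma|^2dt .$$
By Jensen's inequality, for any measurable family of such curves,
$$J\Big(\int[\gamma_s]\,d\nu(s)\Big)\le\int\ell(\gamma_s)\,d\nu(s), \tag{3}$$
provided that the superposition solves (2). We call $\gamma$ an *$n$-loop* if $\gamma(0)=\gamma(n)$, and then extend it $n$-periodically. For a loop, $[\gamma]$ solves (2).

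We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. The $C^2$ norm of $f$ is the largest of the supremum norms of $f$, $\nabla f$ and $D^2f$.

## 3. Structure of the extremal points

**Definition 2 (Braids).** An $n$-loop $\gamma$ is a *braid with $n$ strands* if $\gamma(t+k)\neq\gamma(t)$ for all $t\in\mathbb R$ and all integers $0<k<n$. We denote by $\mathcal C_n$ the set of the corresponding pairs $[\gamma]/\ell(\gamma)$. A pair $\mu\ne0$ of finite energy is *diffuse* if $\rho_t$ is non-atomic for every $t$.

The strands of a braid are disjoint, so $J=1$ on $\mathcal C_n$.

**Theorem 3.**

i) *Every element of $\{0\}\cup\bigcup_n\mathcal C_n$ is an extremal point of $C$. Every other extremal point is diffuse.*

ii) *If $d=1$, then $\operatorname{Ext}(C)=\{0\}\cup\mathcal C_1$.*

iii) *If $d\ge2$, then $\bigcup_{n\ge n_0}\mathcal C_n$ is dense in $C$ for every $n_0$, and the diffuse extremal points form a dense $G_\delta$ subset of $C$.*

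The proof is given in Section 3.2, after we adapt the superposition principle to the circle.

### 3.1. The periodic superposition principle

Let $\Gamma:=C(\mathbb R;\overline\Omega)$ with the topology of locally uniform convergence. Set $\mathrm{ev}_t(\gamma):=\gamma(t)$ and $S\gamma:=\gamma(\cdot+1)$. A *lift* of a pair $\mu=(\rho,v\rho)$ of finite energy is an $S$-invariant measure $\sigma\in\mathcal M^+(\Gamma)$ such that

- $\sigma$ is concentrated on locally $\mathrm{AC}^2$ solutions of $\dot\gamma=v(t,\gamma)$;
- $(\mathrm{ev}_t)_\#\sigma=\rho_t$ for every $t$.

Every lift satisfies
$$\mu=\int[\gamma|_{[0,1]}]\,d\sigma,\qquad J(\mu)=\int\ell(\gamma|_{[0,1]})\,d\sigma. \tag{4}$$

**Lemma 4.** *Every pair of finite energy has a lift.*

*Proof.* We concatenate as in [26]. We may assume that the mass is one. By [12, Theorem 7] there is a probability measure $\sigma^0$ on $C([0,1];\overline\Omega)$, concentrated on $\mathrm{AC}^2$ integral curves of $v$, with time marginals $\rho_t$. Given a path, draw its successor according to $\sigma^0$ conditioned to start at the endpoint of that path. Since $\rho_0=\rho_1$, the measure $\sigma^0$ is stationary for this Markov kernel. Concatenating the paths of the two-sided stationary chain gives a lift. ∎

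For a pair of mass $a>0$, a lift couples $\rho_s$ and $\rho_t$. This gives the usual bound
$$a\,W_2^2(\rho_s/a,\rho_t/a)\le(t-s)\int_s^t\!\!\int|v|^2\,d\rho_r\,dr,\qquad s<t. \tag{5}$$

**Lemma 5.** *Let $\mu\ne0$ be an extremal point of $C$.*

i) *If $\mu=\mu'+\mu''$ with $J(\mu')\le c'$, $J(\mu'')\le c''$ and $c'+c''\le1$, then $\mu'=c'\mu$.*

ii) *If $\mu=\int[\gamma_s]\,d\nu(s)$ for loops $\gamma_s$ with $\int\ell(\gamma_s)\,d\nu\le1$, then $\mu\in\mathcal C_n$ for some $n$.*

*Proof.* By homogeneity $J(\mu)=1$. In i), subadditivity forces $J(\mu')=c'$, $J(\mu'')=c''$ and $c'+c''=1$. If $c'c''=0$, the claim holds because $J$ vanishes only at $0$. Otherwise apply extremality to $\mu=c'(\mu'/c')+c''(\mu''/c'')$.

In ii), part i) and (3) give $\int_F[\gamma_s]\,d\nu=\big(\int_F\ell(\gamma_s)\,d\nu\big)\mu$ for every measurable $F$. Testing against a countable dense family of functions, we find $\mu=[\gamma_s]/\ell(\gamma_s)$ for almost every $s$.

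Among all $n$-loops $\gamma$ with $\mu=[\gamma]/\ell(\gamma)$, choose one with least $n$. If $\gamma(t+k)=\gamma(t)$ for some $t$ and $0<k<n$, then $\gamma$ splits into a $k$-loop and an $(n-k)$-loop. Both $[\,\cdot\,]$ and $\ell$ are additive under this splitting. By i), the $k$-loop also represents $\mu$, a contradiction. Hence $\gamma$ is a braid. ∎

### 3.2. Proof of Theorem 3

*Part 1: proof of* i). The point $0$ is extremal because $\rho\ge0$ and $m\ll\rho$ on $C$.

Let $\mu=[\gamma]/\ell(\gamma)\in\mathcal C_n$, and suppose that $\mu=\frac12(\mu^1+\mu^2)$ with $\mu^i\in C$. Then $J(\mu^i)=1$ and $\rho^i_t\le2\rho_t$. A lift of $\mu^i$ is therefore concentrated on continuous curves that lie in $\{\gamma(t),\dots,\gamma(t+n-1)\}$ at every time $t$. Since the strands are disjoint, the only such curves are $\gamma,S\gamma,\dots,S^{n-1}\gamma$. By invariance they have equal weights. Thus $\mu^i$ is a multiple of $[\gamma]$, and $\mu^i=\mu$.

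Now let $\mu$ be extremal and suppose that some $\rho_t$ has an atom at $x$. After a translation in time, $t=0$. Let $\sigma$ be a lift and $G:=\{\gamma(0)=x\}$, so that $\sigma(G)>0$. By Poincaré recurrence, the first return time $n(\gamma)$ to $G$ under $S$ is finite almost everywhere on $G$. The sets $S^k(G\cap\{n=l\})$ with $0\le k<l$ are pairwise disjoint. If $F$ is their union, then
$$\mu':=\int_F[\gamma|_{[0,1]}]\,d\sigma=\int_G[\gamma|_{[0,n(\gamma)]}]\,d\sigma,\qquad c':=\int_F\ell(\gamma|_{[0,1]})\,d\sigma=\int_G\ell(\gamma|_{[0,n(\gamma)]})\,d\sigma>0 .$$
The pair $\mu'$ is a superposition of loops, so both $\mu'$ and $\mu-\mu'$ solve (2). By (3) and (4), $J(\mu')\le c'$ and $J(\mu-\mu')\le1-c'$. Lemma 5 gives first $\mu=\mu'/c'$ and then $\mu\in\bigcup_n\mathcal C_n$.

*Part 2: proof of* ii). Let $\mu\neq0$ be extremal with mass $a$, and let $Q_t\in L^2(0,1)$ be the quantile function of $\rho_t/a$. Since $\|Q_t-Q_s\|_{L^2}=W_2(\rho_t/a,\rho_s/a)$, estimate (5) shows that
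$$Q\in H^1(\mathbb T;L^2(0,1))=L^2((0,1);H^1(\mathbb T)),\qquad a\iint|\partial_tQ|^2\le2B(\mu).$$
The $1$-loops $\gamma_s(t):=Q_t(s)$ therefore satisfy $a\int_0^1\ell(\gamma_s)\,ds\le1$, and $a\int_0^1[\gamma_s]\,ds=(\rho,m')$ for some $m'$. By (2), $\int\partial_x\varphi\,d(m-m')=0$ for all $\varphi\in C^1(X)$, whence $m'=m$.

By Lemma 5, $\mu\in\mathcal C_n$ for some $n$. For a scalar loop the function $\gamma(\cdot+1)-\gamma$ has mean zero, so it vanishes somewhere. Thus $n=1$.

*Part 3: proof of* iii). It suffices to approximate a pair $\mu$ of mass $a>0$ with $J(\mu)<1$. We construct braids with $n\to\infty$ strands such that
$$[\gamma]/n\to\mu/a,\qquad\ell(\gamma)/n\to1/a. \tag{6}$$

Let $\sigma$ be a lift of $\mu$. Draw $k$ independent curves with law $\sigma/a$, restrict them to $[0,L]$ with $L\in\mathbb N$, and join them cyclically by segments traversed in unit time. The result is an $n$-loop with $n=k(L+1)$. The segments contribute $O(1/L)$ to $[\gamma]/n$ and to $\ell(\gamma)/n$. Let $k\to\infty$ and then $L\to\infty$. By (4) and the law of large numbers, we obtain loops with $[\gamma]/n\to\mu/a$ and $\ell(\gamma)/n\to J(\mu)/a$.

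After a slight contraction towards a point of $\Omega$ and a mollification, these loops are smooth and take values in $\Omega$. Add $bh^{-1}\sin(2\pi ht)\mathbf e_1$ to each of them and let the integer $h$ tend to infinity. In the limit $[\gamma]$ is unchanged, while $\ell(\gamma)/n$ increases by $\beta\pi^2b^2$. Choosing $\beta\pi^2b^2=(1-J(\mu))/a$, we obtain smooth loops in $\Omega$ satisfying (6).

To remove collisions, add $\operatorname{Re}(c\,e^{2\pi it/n})$ with $c\in\mathbb C^d$ small. A collision means that
$$\operatorname{Re}\big(c\,e^{2\pi it/n}(e^{2\pi ik/n}-1)\big)=\gamma(t)-\gamma(t+k)$$
for some $t$ and some $0<k<n$. The corresponding values of $c$ lie in finitely many smooth images of $\mathbb R^{1+d}$. These are null sets because $1+d<2d$. This proves the density statement.

Finally, let $F_k$ be the set of $\mu\in C$ with $\rho_t(\{x\})\ge1/k$ for some $(t,x)$. It is closed by Lemma 1. The atoms of an element of $\mathcal C_n$ have mass at most $1/(\alpha n)$, so $F_k$ is nowhere dense. The extremal points of a compact metrizable convex set form a $G_\delta$ set, which here is dense. By Baire's theorem, $\operatorname{Ext}(C)\setminus(\{0\}\cup\bigcup_kF_k)$ is a dense $G_\delta$ set. ∎

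## 4. Application to sparse representation for periodic inverse problems

Fix times $0<t_0<\dots<t_{N-1}<1$. Extend them by $t_{j+N}=t_j+1$, and set $\tau_j:=t_{j+1}-t_j$. Let $H=H_0\times\dots\times H_{N-1}$ be a product of finite-dimensional real Hilbert spaces. Given kernels $\Phi_j\in C(\overline\Omega;H_j)$, define
$$A\mu:=\Big(\int\Phi_j\,d\rho_{t_j}\Big)_{j=0}^{N-1},\qquad\mathcal V_j:=\{\langle\lambda,\Phi_j\rangle:\lambda\in H_j\}.$$
For $y\in H$ we consider the periodic version of the problem in [12, Section 4.2]:
$$\min_{\mu}\ J(\mu)+\tfrac12\|A\mu-y\|^2. \tag{7}$$
A solution exists by Lemma 1. We begin with the cases in which the representation of [12] survives.

**Proposition 6.** *Assume one of the following:*

- *$d=1$;*
- *$N\le2$;*
- *$\Omega$ is a product of intervals and each $\Phi_j$ is a sum of functions of one coordinate.*

*Then for every $y$, problem (7) has a solution that is a nonnegative combination of at most $\dim H$ elements of $\mathcal C_1$.*

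Let $\mathcal F$ be the set of functions $\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in\mathbb Z^d$ and $|k|_1:=\sum_i|k_i|\le2$.

**Theorem 7.** *Let $d\ge2$, $N\ge3$ and $\Omega\subset(-\pi,\pi)^d$. There is $\delta>0$, depending only on $\Omega,\alpha,\beta$ and the times, with the following property. Suppose that $\Phi_j\in C^2(\overline\Omega;H_j)$ and*
$$\operatorname{dist}_{C^2(\overline\Omega)}(f,\mathcal V_j)<\delta\qquad\text{for all }f\in\mathcal F\text{ and all }j.$$
*Then there are an open set $Y\subset H$ and a locally Lipschitz surjection $\theta\colon Y\to[0,1]$ such that:*

i) *For $y\in Y$, problem (7) has a unique solution, which is a positive multiple of an extremal point of $C$.*

ii) *This extremal point belongs to $\mathcal C_q$ if $\theta(y)$ is rational with reduced denominator $q$. It is diffuse if $\theta(y)$ is irrational.*

iii) *The set $\{y\in Y:\theta(y)\notin\mathbb Q\}$ has positive Lebesgue measure.*

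In particular, for one fixed operator, every positive integer occurs as the number of particles of a unique solution. Together, Proposition 6 and Theorem 7 settle the case of low-pass Fourier data.

**Corollary 8.** *Let $\Omega=(-\pi,\pi)^d$ and $\Phi_j(x)=(e^{ik\cdot x})_{|k|_1\le M}$, with $M\in\mathbb N$. The following are equivalent:*

a) *For every $y$, problem (7) has a solution with finitely supported $\rho_t$.*

b) *The same holds for almost every $y$.*

c) *$d=1$, or $N\le2$, or $M\le1$.*

We say that $\mu\ne0$ has *return map* $T$ if $T$ is a homeomorphism of $\operatorname{supp}\rho_0$ and $\gamma(1)=T(\gamma(0))$ almost everywhere for every lift. Such a map preserves the probability measure $\rho_0/\|\rho\|$.

**Theorem 9.**

i) *If the kernels are $C^2$, every nonzero solution of (7) with $\operatorname{supp}\rho\subset\mathbb T\times\Omega$ has a return map of finite entropy.*

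ii) *Let $d\ge2$ and $N\ge3$. Let $T$ be an invertible ergodic measure-preserving transformation of a standard probability space, with finite entropy. Then there are scalar kernels $\Phi_j\in C^\infty(\overline\Omega)$ and $y\in\mathbb R^N$ such that (7) has a unique solution. This solution is a multiple of an extremal point, is supported in $\mathbb T\times\Omega$, and has a return map isomorphic to $T$.*

We prove Proposition 6 in Section 4.1. In Section 4.2 we reduce (7) to a variational problem for sequences, which we solve for an open set of potentials in Section 4.3. Theorems 7 and 9 are proved in Sections 4.4 and 4.5.

### 4.1. Proof of Proposition 6

Let $\hat\mu$ be a solution; we may assume that its mass $a$ is positive. For $z\in\overline\Omega^N$, let $\gamma_z$ be the $1$-loop with $\gamma_z(t_j)=z_j$ which is affine between sampling times. We claim that there is $\nu\in\mathcal M^+(\overline\Omega^N)$ with
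$$\int A[\gamma_z]\,d\nu=A\hat\mu,\qquad\int\ell(\gamma_z)\,d\nu\le J(\hat\mu). \tag{8}$$

For $N=1$ take $\hat\rho_{t_0}$. For $N=2$ take an optimal plan between $\hat\rho_{t_0}$ and $\hat\rho_{t_1}$. In the third case, which includes $d=1$, couple the $i$-th marginals of the measures $\hat\rho_{t_j}/a$ through their quantile functions, take the product over $i$, and multiply by $a$. The equality in (8) is then clear. The inequality follows from (5) and, in the third case, from the fact that $W_2^2$ dominates the sum of the squared distances between coordinate marginals.

By Carathéodory's theorem we may take $\nu$ finitely supported. Suppose that the vectors $A[\gamma_z]$, $z\in\operatorname{supp}\nu$, are linearly dependent. Move the weights along a dependence relation, in a direction that does not increase $\int\ell\,d\nu$. Since $\ell>0$, some weight eventually vanishes. Repeating this leaves at most $\dim H$ points. By (3), $\int[\gamma_z]\,d\nu$ solves (7). ∎

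### 4.2. Ground states

A *potential* is an element $V=(V_j)$ of $C(\overline\Omega)^N$, extended $N$-periodically in $j$. Its *ground states* are the minimizers of
$$E_V(\mu):=B(\mu)+\sum_{j=0}^{N-1}\int V_j\,d\rho_{t_j}$$
among pairs of mass one with $J(\mu)<+\infty$. They exist by Lemma 1, and we denote the minimum by $E(V)$.

For $\lambda\in H$ set $V^\lambda_j:=-\beta^{-1}\langle\lambda_j,\Phi_j\rangle$. For pairs of mass one,
$$J(\mu)-\langle\lambda,A\mu\rangle=\alpha+\beta E_{V^\lambda}(\mu). \tag{9}$$
Hence the closed convex set
$$D:=\{\lambda\in H:\langle\lambda,A\mu\rangle\le J(\mu)\text{ whenever }J(\mu)<+\infty\}$$
equals $\{\lambda:E(V^\lambda)\ge-\alpha/\beta\}$. Let $\lambda(y)$ be the orthogonal projection of $y$ onto $D$. It is a Lipschitz function of $y$.

**Lemma 10 (Optimality conditions).**

i) *Every solution $\hat\mu$ of (7) satisfies $A\hat\mu=y-\lambda(y)$. If $\hat\mu\ne0$, it is a positive multiple of a ground state of $V^{\lambda(y)}$.*

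ii) *If $y\notin D$ and $V^{\lambda(y)}$ has only one ground state, then the solution is unique and is a positive multiple of a nonzero extremal point.*

iii) *Let $E(V^\lambda)=-\alpha/\beta$, let $\mu$ be a ground state of $V^\lambda$, and set $y:=\lambda+A\mu$. Then $\mu$ solves (7), $\lambda(y)=\lambda$ and $y\notin D$.*

*Proof.* By convexity and homogeneity, $\hat\mu$ solves (7) if and only if $\lambda:=y-A\hat\mu$ belongs to $D$ and $\langle\lambda,A\hat\mu\rangle=J(\hat\mu)$. In this case $\langle y-\lambda,\lambda'-\lambda\rangle\le0$ for all $\lambda'\in D$, so $\lambda=\lambda(y)$. Together with (9), this proves i) and iii). In iii) we have $y\ne\lambda(y)$ because $\langle\lambda,A\mu\rangle=J(\mu)>0$.

In ii), the multiple of the ground state is determined by $A\hat\mu=y-\lambda(y)\ne0$. By (9), $\hat\mu/J(\hat\mu)$ is the only maximizer of $\langle\lambda(y),A\,\cdot\,\rangle$ on $C$, so it is extremal. ∎

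We identify a sequence $z\in\overline\Omega^{\mathbb Z}$ with the curve $\gamma_z\in\Gamma$ that satisfies $\gamma_z(t_j)=z_j$ and is affine between sampling times. The *action* of $(z_a,\dots,z_b)$ is
$$\sum_{j=a}^{b-1}h_j(z_j,z_{j+1}),\qquad h_j(x,x'):=\frac{|x'-x|^2}{2\tau_j}+V_j(x).$$

**Lemma 11 (Exchange property).** *There is a compact $S$-invariant set $Z(V)\subset\overline\Omega^{\mathbb Z}$ that carries every lift of every ground state of $V$. For all $z,z'\in Z(V)$ and $a<b$:*

i) *The segment $(z_a,\dots,z_b)$ minimizes the action among sequences with the same endpoints.*

ii) *The sum of the actions of $z$ and $z'$ on $[a,b]$ is at most that of any two sequences joining $z_a$ to $z'_b$ and $z'_a$ to $z_b$.*

*Proof.* Put $\tilde h_j:=h_j-E(V)/N$. A sequence of period $nN$ gives the competitor $[\gamma_z|_{[0,n]}]/n$, so the sum of the $\tilde h_j$ over its period is nonnegative. Every finite sequence can be closed up in at most $N$ further steps. Hence the sums of the $\tilde h_j$ along finite sequences are bounded below, and we may define
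$$\phi_j(x):=\inf\Big\{\sum_{i=a}^{j-1}\tilde h_i(z_i,z_{i+1}):a<j,\ z_j=x\Big\}.$$
These functions are Lipschitz and $N$-periodic in $j$. They satisfy
$$g_j(x,x'):=\tilde h_j(x,x')+\phi_j(x)-\phi_{j+1}(x')\ge0 .$$
Let $Z(V)$ consist of the sequences with $g_j(z_j,z_{j+1})=0$ for all $j$. Properties i) and ii) follow by telescoping.

If $\sigma$ is a lift of a ground state $\mu$, then invariance and Jensen's inequality give
$$0=E_V(\mu)-E(V)\ge\int\sum_{j=0}^{N-1}g_j(\gamma(t_j),\gamma(t_{j+1}))\,d\sigma\ge0 .$$
Thus almost every curve is affine between sampling times and belongs to $Z(V)$. ∎

For $z,z'\in Z(V)$ write $u_j:=z_j-z'_j$. Property ii) with $b=a+1$ says that
$$u_j\cdot u_{j+1}\ge0. \tag{10}$$
If $V_j$ is differentiable and $z_j\in\Omega$, property i) gives
$$\kappa_jz_j+\nabla V_j(z_j)=\frac{z_{j-1}}{\tau_{j-1}}+\frac{z_{j+1}}{\tau_j},\qquad\kappa_j:=\frac1{\tau_{j-1}}+\frac1{\tau_j}. \tag{11}$$

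**Lemma 12 (Graph property).** *Let $V\in C^2(\overline\Omega)^N$. Then every $\mathrm{ev}_t$ is injective on $Z(V)\cap\Omega^{\mathbb Z}$. On this set, $\gamma_z(1)$ is a Lipschitz function of $\gamma_z(0)$.*

*Proof.* If $t=(1-s)t_j+st_{j+1}$ with $0<s<1$, then (10) gives
$$|\gamma_z(t)-\gamma_{z'}(t)|^2\ge(1-s)^2|u_j|^2+s^2|u_{j+1}|^2 .$$
By (11), each term of $z$ is a Lipschitz function of $(z_j,z_{j+1})$. This proves injectivity at such times. It also proves the last assertion, since $0$ is not a sampling time.

Suppose that $z_j=z_j'$. The triples $(z_{j-1},z_j,z'_{j+1})$ and $(z'_{j-1},z_j,z_{j+1})$ have the same total action as the original triples. By Lemma 11 ii), the first of them is minimal with respect to its middle point, so it satisfies (11). Hence $z_{j+1}=z'_{j+1}$, and $z=z'$. ∎

### 4.3. An open set of potentials with Sturmian ground states

Let $d\ge2$ and $N\ge3$, and assume in this section that $\Omega$ contains the closed ball of radius $2$ about the origin. We design potentials that force each particle to pass near the origin once per period and then to follow one of two opposite routes. The well at the origin is much softer in one direction than in the others, and this makes it slightly cheaper to change route than to repeat it.

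Let $\varepsilon>0$ be small and $K:=\varepsilon^{-6}$. Set $c_1:=\frac12$ and $c_j:=-\frac12$ for $2\le j<N$. Put $p_0:=0$ and $p_j:=c_j\mathbf e_1+\mathbf e_2$, and define
$$\begin{aligned}U_0(x)&:=\frac K2x_1^2+\frac{K^2}2\sum_{i\ge2}x_i^2,\\ U_j(x)&:=\frac K2(x_1-c_jx_2)^2+\frac{K^2}8(x_2^2-1)^2+\frac{K^2}2\sum_{i\ge3}x_i^2,\qquad1\le j<N .\end{aligned}$$
The *wells* are the open balls $W_j^\pm$ with centres $\pm p_j$ and radius $\varepsilon^2$. We write $W_j:=W_j^+\cup W_j^-$ and read all these indices modulo $N$. Outside $W_j$ we have $U_j\ge cK\varepsilon^4=c\,\varepsilon^{-2}$ for an absolute constant $c>0$.

A potential $V\in C^2(\overline\Omega)^N$ is *admissible* if for all $j$
$$\|V_j-U_j\|_{C^2(\overline W_j)}<\varepsilon,\qquad V_j>1/\varepsilon\ \text{ on }\overline\Omega\setminus W_j .$$
The admissible potentials form an open convex set. For small $\varepsilon$ it contains the tilted potentials $U^\pm$, defined by $U_1^\pm:=U_1\mp\frac\varepsilon2x_2$ and $U_j^\pm:=U_j$ for $j\neq1$.

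**Proposition 13.** *Let $\varepsilon$ be sufficiently small, depending only on $d$ and the times. Then every admissible $V$ has a unique ground state $\mu^V$. It depends continuously on $V$, and $\rho^V_{t_1}$ is concentrated on $W_1$. The number $\theta(V):=\rho^V_{t_1}(W_1^+)$ has the following properties.*

i) *If $\theta(V)$ is rational with reduced denominator $q$, then $\mu^V$ is a multiple of an element of $\mathcal C_q$. Otherwise $\mu^V$ is diffuse.*

ii) *If $|V_j-U_j^+|\le\varepsilon^2$ on $W_j$ for all $j$, then $\theta(V)=1$. The same condition with $U^-$ implies $\theta(V)=0$.*

iii) *Let $V,V'$ be admissible and $\Delta:=\max_j\|\nabla V_j-\nabla V_j'\|_\infty$. If $g\in C^1(W_1)$ satisfies $|g|\le\varepsilon$ and $|\nabla g|\le1$, then*
$$\Big|\int g\,d(\rho^V_{t_1}-\rho^{V'}_{t_1})\Big|\le\tfrac12|\theta(V)-\theta(V')|+\Delta .$$

*Proof.* The symbols $O$ and $o$ refer to $\varepsilon\to0$. They are uniform in $\Omega$, in the admissible potentials, in the sequences and in their indices.

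*Step 1: confinement.* Let $z\in Z(V)$, and suppose that $z_j\notin W_j$ for all $a<j<b$, where $b-a\ge2$. Replace these points by $p_j$. The potential terms decrease by at least $(b-a-1)(\varepsilon^{-1}-\varepsilon)$. The new kinetic terms sum to $O(b-a)$, apart from the first and the last, which are bounded in terms of $\Omega$. By Lemma 11 i), $b-a$ is bounded.

We may thus take the block maximal, so that $z_a\in W_a$ and $z_b\in W_b$. The first and last kinetic terms are then $O(1)$ as well, and minimality is contradicted. Hence $z_j\in W_j$ for all $j$. In particular, (11) and Lemma 12 apply on all of $Z(V)$.

Next, the points $z_{nN+1},\dots,z_{nN+N-1}$ lie in wells of the same sign. Otherwise replace them by $p_1,\dots,p_{N-1}$. Each change of sign that is removed saves $2p_j\cdot p_{j+1}/\tau_j\ge\frac32$, and all other changes in the action are $O(\varepsilon)$.

We define the *itinerary* $\omega(z)\in\{0,1\}^{\mathbb Z}$ by $\omega_n=1$ if this common sign is positive, and $\omega_n=0$ otherwise. If $|V_j-U_j^+|\le\varepsilon^2$ on the wells and $\omega_n=0$, the same replacement saves at least $\varepsilon-O(\varepsilon^2)$. So all $\omega_n$ equal $1$ in this case. The case of $U^-$ is symmetric, and ii) follows.

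*Step 2: dependence on the itinerary.* Set $f_j:=V_j+\frac{\kappa_j}2|x|^2$ and $\Lambda:=\operatorname{diag}(K^{1/2},K,\dots,K)$. Direct differentiation shows that $\Lambda^{-1}D^2f_j\,\Lambda^{-1}=I+o(1)$ on $\overline W_j$. Every average $Q$ of these Hessians is therefore positive definite, and
$$KQ^{-1}=P+o(1),\qquad P:=\mathbf e_1\otimes\mathbf e_1. \tag{12}$$

Let $z\in Z(V)$, $z'\in Z(V')$ and $u:=z-z'$. If $z_j$ and $z'_j$ lie in the same well, subtracting the equations (11) gives
$$Ku_j=(P+o(1))\Big(\frac{u_{j-1}}{\tau_{j-1}}+\frac{u_{j+1}}{\tau_j}+\nabla(V'_j-V_j)(z_j')\Big). \tag{13}$$
In particular $|u_j|\le\frac12\max(|u_{j-1}|,|u_{j+1}|)+\frac12\Delta$. Since the wells have diameter $2\varepsilon^2$, iteration yields
$$|u_1|\le2^{1-k}\varepsilon^2+\Delta\qquad\text{if }\omega_n(z)=\omega_n(z')\text{ for }|n|\le k. \tag{14}$$

If $V=V'$ and the itineraries coincide, then $\sup_j|u_j|\le\frac12\sup_j|u_j|$, so $z=z'$. The itinerary map is thus a homeomorphism from $Z(V)$ onto a subshift $\Sigma\subset\{0,1\}^{\mathbb Z}$. It conjugates $S$ to the shift.

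*Step 3: an exchange at a vertex.* Let $z,z'\in Z(V)$, with $z_j$ and $z_j'$ in the same well $W$. We claim that
$$u_{j-1}\cdot(P+o(1))\,u_{j+1}\ge0. \tag{15}$$

For $|\xi|<2\kappa_j$ put $f^*(\xi):=\max_{x\in\overline W}(\xi\cdot x-f_j(x))$. The maximizer is interior, because $V_j>1/\varepsilon$ on $\partial W$ and $|V_j|<\varepsilon$ at the centre. By strong convexity and the inverse function theorem, $f^*$ is $C^2$. By (12), $KD^2f^*=P+o(1)$.

Consider triples on $[j-1,j+1]$ with endpoints $x,x''$ and middle point in $\overline W$. Their least action is $-f^*(x/\tau_{j-1}+x''/\tau_j)$, plus a function of $x$, plus a function of $x''$. Write $\xi=z_{j-1}/\tau_{j-1}$ and $\zeta=z_{j+1}/\tau_j$, and define $\xi',\zeta'$ likewise. Lemma 11 ii) gives
$$f^*(\xi+\zeta)+f^*(\xi'+\zeta')-f^*(\xi+\zeta')-f^*(\xi'+\zeta)\ge0 .$$
The left-hand side is an average of $(\xi-\xi')\cdot D^2f^*\,(\zeta-\zeta')$ over a parallelogram. This proves (15).

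*Step 4: there is no word $w$ such that both $1w1$ and $0w0$ occur in $\Sigma$.* Suppose that there is one, of length $k\ge0$, and set $b:=kN$. After shifting, we find $z,z'\in Z(V)$ that lie in the same wells for $0\le j\le b$ and satisfy
$$u_{-1}=2p_{N-1}+o(1)=-\mathbf e_1+2\mathbf e_2+o(1),\qquad u_{b+1}=2p_1+o(1)=\mathbf e_1+2\mathbf e_2+o(1).$$
Let $i$ minimize $|u_j|$ over $-1\le j\le b+1$. Since $|u_0|\le2\varepsilon^2$, we have $0\le i\le b$.

By (13), $|u_j|\le o(1)\max(|u_{j-1}|,|u_{j+1}|)$ for $0\le j\le b$. Descending induction from $j=i-1$ then gives $|u_{j+1}|\le|u_j|\le o(1)|u_{j-1}|$ for $0\le j<i$. Substituting this into (13), we get
$$Ku_j=\tau_{j-1}^{-1}Pu_{j-1}+o(|u_{j-1}|),\qquad0\le j<i .$$
Hence the inequality $\mathbf e_1\cdot u_j<-\frac13|u_j|$, which holds for $j=-1$, propagates up to $j=i-1$. In the same way, $\mathbf e_1\cdot u_j>\frac13|u_j|$ propagates from $j=b+1$ down to $j=i+1$. Therefore $u_{i-1}$ and $u_{i+1}$ are nonzero, and
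$$u_{i-1}\cdot Pu_{i+1}<-\tfrac19|u_{i-1}||u_{i+1}|.$$
This contradicts (15) at $j=i$.

*Step 5: the ground state.* By [22, Proposition 2.1.3], a set of binary words that is closed under taking subwords and contains no pair $0w0$, $1w1$ is *balanced*. This means that the numbers of ones in any two of its words of equal length differ by at most one. We recall why $\Sigma$ then has only one invariant probability measure, a fact going back to [25].

Let $\nu$ be such a measure and $\theta:=\nu(\omega_0=1)$. By balance, $\theta$ does not depend on $\nu$. Define $F_n$ for $n\in\mathbb Z$ by $F_0=0$ and $F_{n+1}-F_n=\omega_n$. Each $F_n$ takes at most two consecutive integer values and has mean $n\theta$, so $|F_n-n\theta|<1$ almost surely.

The shift transforms $\xi:=\sup_{n\in\mathbb Z}(F_n-n\theta)\in[0,1]$ into $\xi+\theta-\omega_0$. The law of $\xi$ modulo $1$ is thus invariant under the rotation by $\theta$. If $\theta$ is irrational, $\xi$ is uniform on $[0,1)$. If $\theta$ has reduced denominator $q$, then $\xi$ takes values in $\{0,\frac1q,\dots,\frac{q-1}q\}$ and is uniform there. In both cases $F_n=\lfloor\xi+n\theta\rfloor$ almost surely, and $\nu$ is the law of
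$$\omega_n=\lfloor\xi+(n+1)\theta\rfloor-\lfloor\xi+n\theta\rfloor,\qquad\xi\text{ uniform on }[0,1). \tag{16}$$

By Step 2 and Lemma 11, all lifts of ground states coincide. Hence the ground state is unique, and $\theta=\theta(V)$. Its continuous dependence on $V$ follows from uniqueness and Lemma 1.

If $\theta$ has reduced denominator $q$, the law (16) is carried by one orbit of least period $q$. If $\theta$ is irrational, it has no atoms. Since every $\mathrm{ev}_t$ is injective on $Z(V)$, we obtain i).

*Step 6: proof of* iii). Write $\theta=\theta(V)$ and $\theta'=\theta(V')$. Couple the two lifts by using the same $\xi$ in (16). The probability that $\lfloor\xi+n\theta\rfloor\ne\lfloor\xi+n\theta'\rfloor$ is at most $|n||\theta-\theta'|$.

Let $k\in\{0,1,\dots,\infty\}$ be the least $|n|$ at which the itineraries differ. The event $k\le l$ has probability at most
$$\sum_{n=-l}^{l+1}|n||\theta-\theta'|=(l+1)^2|\theta-\theta'|.$$
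Moreover $|g(z_1)-g(z_1')|\le2^{2-k}\varepsilon+\Delta$. This follows from $|g|\le\varepsilon$ if $k=0$, and from (14) if $k\ge1$. Taking expectations gives the bound
$$\varepsilon\sum_{l\ge0}2^{2-l}(l+1)^2|\theta-\theta'|+\Delta=48\,\varepsilon|\theta-\theta'|+\Delta .$$
This proves iii) for $\varepsilon\le1/96$. ∎

### 4.4. Proof of Theorem 7

Fix $\varepsilon$ as in Proposition 13.

*Step 1: admissible trigonometric potentials.* Choose $x^0\in\Omega$ and a small $\eta>0$. A change of variables turns (7) into the same problem on $\Omega_\eta:=(\Omega-x^0)/\eta$, with $\beta\eta^2$ in place of $\beta$. The span of $\mathcal F$ becomes the space $\mathcal T$ of real trigonometric polynomials with frequencies $\eta k$, $|k|_1\le2$. Set
$$r_i(x):=\frac{2(1-\cos\eta x_i)}{\eta^2},\qquad l_i(x):=\frac{\sin\eta x_i}\eta .$$

In $U_j^\pm$, expand the square $(x_1-c_jx_2)^2$. Then replace each $x_i^2$ by $r_i$, the product $x_1x_2$ by $l_1l_2$, and the linear term $x_2$ by $l_2$. The resulting functions $\tilde U_j^\pm$ belong to $\mathcal T$ and converge to $U_j^\pm$ in $C^2_{\rm loc}$ as $\eta\to0$.

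On $\overline\Omega_\eta$ we have $|\eta x_i|\le\pi+|x_i^0|<2\pi$. Hence $r_i\ge c\,x_i^2$ there, with $c>0$ independent of $\eta$. Also $l_i^2\le r_i$, so
$$r_1-2c_jl_1l_2+c_j^2r_2\ge\tfrac12r_1-\tfrac14r_2 .$$
The term $(r_2-1)^2$ absorbs the negative terms for large $r_2$. Thus $\tilde U_j^\pm(x)\to\infty$ as $|x|\to\infty$ in $\overline\Omega_\eta$, uniformly in $\eta$.

We can therefore fix $\eta$ so that $\Omega_\eta$ contains the closed ball of radius $2$, the potentials $\tilde U^\pm$ are admissible, and
$$|\tilde U_j^\pm-U_j^\pm|\le\frac{\varepsilon^2}2\ \text{ on }W_j,\qquad\Big|\frac{1+l_2}2-\mathbf 1_{W_1^+}\Big|\le\frac\varepsilon2\ \text{ on }W_1 .$$
From now on we work with the rescaled problem, keeping the original notation. By hypothesis there are $\lambda^\pm,\lambda^*\in H$ and $\chi_0,\chi_1\in\mathcal V_1$ such that, in $C^2$,
$$V^{\lambda^\pm}=\tilde U^\pm+O(\delta),\qquad V^{\lambda^*}=(1,0,\dots,0)+O(\delta),$$
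$$\chi_0=1+O(\delta),\qquad\chi_1=\frac{1+l_2}2+O(\delta).$$
The implied constants do not depend on the kernels.

*Step 2: the set $Y$.* Let $\mathcal U$ be the open set of potentials that become admissible after a constant is added to $V_0$. Constants do not affect ground states, so $\mu^V$ and $\theta(V)$ are defined for $V\in\mathcal U$. Set
$$Y:=\{y\in H\setminus D:V^{\lambda(y)}\in\mathcal U\},\qquad\theta(y):=\theta(V^{\lambda(y)}).$$
The set $Y$ is open. Assertions i) and ii) follow from Lemma 10 and Proposition 13.

*Step 3: $\theta$ is locally Lipschitz.* For $y\in Y$ with solution $\hat\mu$, put
$$R(y):=\frac{\int\chi_1\,d\hat\rho_{t_1}}{\int\chi_0\,d\hat\rho_{t_1}} .$$
For small $\delta$ the denominator is positive and $|R|\le2$. Both integrals are linear functions of $A\hat\mu=y-\lambda(y)$, so $R$ is locally Lipschitz.

Let $y,y'\in Y$, and let $\varrho,\varrho'$ be the corresponding ground states at time $t_1$. For small $\delta$, the function
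$$g:=\chi_1-\mathbf 1_{W_1^+}-R(y)(\chi_0-1)$$
satisfies $|g|\le\varepsilon$ and $|\nabla g|\le1$ on $W_1$. Since $R$ does not depend on the normalization of the mass,
$$\int g\,d\varrho=R(y)-\theta(y),\qquad\int g\,d\varrho'=R(y)-\theta(y')+(R(y')-R(y))\int\chi_0\,d\varrho' .$$
We subtract these identities and apply Proposition 13 iii). This gives
$$\tfrac12|\theta(y)-\theta(y')|\le2|R(y)-R(y')|+\max_j\big\|\nabla V_j^{\lambda(y)-\lambda(y')}\big\|_\infty .$$
The right-hand side is locally bounded by a multiple of $\|y-y'\|$.

*Step 4: a path in $Y$ from $\theta=0$ to $\theta=1$.* For $s\in[0,1]$ and $b\in\mathbb R$, set
$$\lambda_{s,b}:=(1-s)\lambda^-+s\lambda^++b\lambda^*.$$
We have $|E(V)-E(V')|\le\sum_j\|V_j-V_j'\|_\infty$, and adding a constant to $V_0$ adds the same constant to $E(V)$. For small $\delta$, the difference quotients of $b\mapsto E(V^{\lambda_{s,b}})$ therefore lie in $[\frac12,\frac32]$. Hence there is a unique $b(s)$ at which this function equals $-\alpha/\beta$. The function $b(s)$ is continuous, and it is bounded independently of $\delta$ and of the kernels.

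Write $\lambda_s:=\lambda_{s,b(s)}$. Then, in $C^2$,
$$V^{\lambda_s}-(b(s),0,\dots,0)=(1-s)\tilde U^-+s\tilde U^++O(\delta).$$
For small $\delta$ these potentials are admissible. At $s=0$ and $s=1$ they satisfy the two hypotheses of Proposition 13 ii).

Let $\mu_s$ be the ground state of $V^{\lambda_s}$. By Lemma 10 iii), $y_s:=\lambda_s+A\mu_s$ is a continuous path in $Y$, with $\theta(y_0)=0$ and $\theta(y_1)=1$. Thus $\theta$ is onto, and it is nonconstant on a connected component $Y_0$ of $Y$.

*Step 5: conclusion.* The gradient of a locally Lipschitz function vanishes almost everywhere on each of its level sets. If $\theta$ were rational almost everywhere on $Y_0$, then $\nabla\theta=0$ almost everywhere on this connected open set. So $\theta$ would be constant there, contradicting Step 4. This proves iii). ∎

### 4.5. Proof of Theorem 9

*Part 1: the entropy is finite.* By Lemmas 10 and 11, every lift of the solution is carried by the compact invariant set
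$$\{z\in Z(V^{\lambda(y)}):z_j\in\operatorname{supp}\rho_{t_j}\text{ for all }j\}\subset\Omega^{\mathbb Z}.$$
By Lemma 12, $\mathrm{ev}_0$ is injective on this set. Hence the lift is unique, and $\mathrm{ev}_0\circ S\circ\mathrm{ev}_0^{-1}$ is a Lipschitz return map. A Lipschitz self-map of a compact subset of $\mathbb R^d$ has finite topological entropy [20, Theorem 3.2.9]. This bounds the entropy of all its invariant measures.

*Part 2: realization.* By the Jewett–Krieger theorem in its finite-entropy form [21], $T$ is isomorphic to the shift on a uniquely ergodic subshift $\Sigma\subset\{1,\dots,k\}^{\mathbb Z}$, for some $k$. If the probability space is atomic, we take a periodic orbit for $\Sigma$. We also denote this shift by $S$.

We first write $S$ as a composition of three gradients of convex functions. Identify $\mathbb R^2$ with the span of $\mathbf e_1,\mathbf e_2$, let $r>0$ be small in terms of $k$, and set $\mathbf f:=(\frac1{16k},1)$. For $\omega\in\Sigma$ put
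$$\omega^\pm:=\sum_{n\ge0}r^n\omega_{\pm(n+1)}\in[0,2k],$$
and define
$$\begin{aligned}\zeta_0(\omega)&:=(\omega_0+r\omega^+,\ \omega^-),\\ \zeta_1(\omega)&:=\omega_0\mathbf e_1+r^2(\omega^+,\omega^-),\\ \zeta_j(\omega)&:=\omega_0\mathbf f+r^3(\omega^+,\omega^-),\qquad2\le j<N,\\ \zeta_N(\omega)&:=(\omega^+,\ \omega_0+r\omega^-)=\zeta_0(S\omega).\end{aligned}$$
For small $r$ these maps are continuous and injective. Let $\Sigma_j:=\zeta_j(\Sigma)$, so that $\Sigma_N=\Sigma_0$.

Each of the following correspondences has the form $x\mapsto\omega_0\mathbf w+L(x-\omega_0\mathbf u)$:

| correspondence | $\mathbf u$ | $\mathbf w$ | $L$ |
|---|---|---|---|
| $\zeta_0\mapsto\zeta_1$ | $\mathbf e_1$ | $\mathbf e_1$ | $\operatorname{diag}(r,r^2)$ |
| $\zeta_1\mapsto\zeta_2$ | $\mathbf e_1$ | $\mathbf f$ | $\operatorname{diag}(r,r)$ |
| $\zeta_N\mapsto\zeta_{N-1}$ | $\mathbf e_2$ | $\mathbf f$ | $\operatorname{diag}(r^3,r^2)$ |

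If $d>2$, we complete $L$ with diagonal entries $r$. In each case $\mathbf w\cdot\mathbf u\ge\frac1{16k}$. For small $r$, every source point $x$ satisfies $\big|\frac{\mathbf w\cdot x}{\mathbf w\cdot\mathbf u}-\omega_0\big|\le\frac14$. Consider the strongly convex function
$$\psi(x):=\max_{b\in\{1,\dots,k\}}\Big\{b\,\mathbf w\cdot x-\frac{b^2}2\,\mathbf w\cdot\mathbf u+\frac12(x-b\mathbf u)\cdot L(x-b\mathbf u)\Big\}.$$
At a source point, the sum of the first two terms is maximal for $b=\omega_0$, with a margin of at least $\mathbf w\cdot\mathbf u/4$. The last term is $O(r)$. For small $r$, therefore, $\psi$ coincides near each source point with a single strictly convex quadratic, whose gradient is the given correspondence. Its Legendre transform $\psi^*$ is finite, and is quadratic near each target point.

Let $\psi_0,\psi_1$ be the first two functions so obtained, and let $\psi_{N-1}$ be the Legendre transform of the third. For $2\le j\le N-2$ put $\psi_j:=\frac12|x|^2$. Then $\psi_j$ is smooth near $\Sigma_j$, $\psi_j^*$ is smooth near $\Sigma_{j+1}$, and
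$$\nabla\psi_j\circ\zeta_j=\zeta_{j+1},\qquad0\le j<N .$$
Conjugation by a homothety or a translation preserves the class of gradients of convex functions. We may thus assume that all $\Sigma_j$ lie in $\Omega$.

With indices modulo $N$, set
$$\tilde V_j:=\frac{\psi_j-\frac12|x|^2}{\tau_j}+\frac{\psi_{j-1}^*-\frac12|x|^2}{\tau_{j-1}} .$$
This function is continuous, and smooth near $\Sigma_j$. Add to it a smooth nonnegative function with zero set $\Sigma_j$, and use a cutoff to pass to a large constant away from $\Sigma_j$. We obtain $V_j\in C^\infty(\overline\Omega)$ such that $V_j\ge\tilde V_j$, with equality exactly on $\Sigma_j$.

Let $\sigma$ be a lift of a pair $\mu$ of mass one, and write $z_j=\gamma(t_j)$. By invariance and the inequalities of Jensen and Fenchel,
$$E_V(\mu)\ge\int\sum_{j=0}^{N-1}\Big(\frac{\psi_j(z_j)+\psi_j^*(z_{j+1})-z_j\cdot z_{j+1}}{\tau_j}+(V_j-\tilde V_j)(z_j)\Big)d\sigma\ge0 .$$
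If $E_V(\mu)=0$, almost every curve is affine between sampling times and satisfies $z_j\in\Sigma_j$ and $z_{j+1}=\nabla\psi_j(z_j)$ for all $j$. These are exactly the sequences
$$z_{nN+j}=\zeta_j(S^n\omega),\qquad\omega\in\Sigma .$$
They form a system conjugate to $\Sigma$, so they carry a unique invariant probability measure $\sigma_*$.

Conversely, $\mu_*:=\int[\gamma|_{[0,1]}]\,d\sigma_*$ solves (2) by invariance, and $E_V(\mu_*)\le0$ by (3). Hence $E(V)=0$, and $\mu_*$ is the only ground state. Its lift is $\sigma_*$.

Finally, take $\Phi_j:=\alpha/N-\beta V_j$ and $\lambda:=(1,\dots,1)$. Then $V_j^\lambda=V_j-\alpha/(N\beta)$, so $E(V^\lambda)=-\alpha/\beta$. By Lemma 10, $\mu_*$ is the unique solution of (7) for $y:=\lambda+A\mu_*$, and it is a multiple of an extremal point. It is supported in $\mathbb T\times\Omega$ because $\Omega$ is convex. By Lemma 12, $\mathrm{ev}_0$ conjugates $(S,\sigma_*)$ to its return map, which is therefore isomorphic to $T$. ∎

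**Remark 14.** Theorem 3 does not list the diffuse extremal points, and Theorem 9 shows that any such list would contain all ergodic systems of finite entropy. On the other hand, for $d\ge2$, Theorem 3 iii) implies that the minimum in (7) equals the infimum over multiples of a single braid. We have not determined how many strands are needed to reach a given accuracy.
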